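# Minimax causal mediation analysis of cluster-randomized trials with an unknown copula and unrestricted interference

Claude

*Autonomous unpublished manuscript*

**Summary.** Mediation analysis of a cluster-randomized trial must handle dependence among mediators and interference in outcomes. The doubly robust theory of Cheng and Li (2024) requires a correct parametric model for one of the two, and keeps the cluster size bounded. We allow the mediator law to be an arbitrary mixture of working models, leave the outcome regression unrestricted, and let the cluster size $n$ grow with the number of clusters $K$. For bounded outcomes and under overlap, we determine the minimax risk of the indirect and spillover mediation functionals up to logarithmic factors. For exchangeable binary mediators we obtain its exact order,
$$K^{-1/2}+\min\{1,\ \sqrt n/(K\log K)\}.$$
Root-$K$ estimation is then possible if and only if $n=O(K\log^2K)$, although the efficiency bound stays bounded for all $n$. At a fixed law, under a moment condition, our general estimator is efficient in the mixture model and in each of the robustness scenarios of Cheng and Li.

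## 1. Introduction

In a cluster-randomized trial (CRT), treatment may reach a person's outcome through that person's mediator or through the mediators of other cluster members. Separating these pathways involves two functions of the whole mediator vector: its joint density and the outcome regression. Both are difficult to model in large clusters.

Several methods address this problem. VanderWeele et al. (2013) split the natural indirect effect into individual and spillover components. Cheng and Li (2024), extending Tchetgen Tchetgen and Shpitser (2012), derived the efficient influence functions (EIFs). Their Theorem 3 gives root-$K$ inference when a parametric mediator model or a parametric outcome model is correct, and efficiency when all models are correct. For spillover, the marginal mediator model must be correct in either case. Their machine learning estimators, and the extension of Ham, Cheng and Li (2026), instead need rate conditions on products of nuisance errors. These efficiency results fix a cluster size distribution with finite support. They do not say how large clusters may be when neither the copula nor the form of interference is known.

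This article answers that question. First, we replace a correct mediator model by any mixture of members of a smooth working family. We construct an estimator whose remainder is $\mathcal N/K$ up to logarithms, where $\mathcal N$ counts the distinguishable cluster types. It requires no outcome model. Second, we prove a lower bound of order $\mathcal N/(K\log K)$. Finally, for binary mediators we construct an estimator that attains the lower bound, including its logarithm.

Several ingredients have precedents. That one tractable nuisance function can suffice is known for other functionals (Liu, Wang and Wang, 2023; Wang and Shah, 2024; Gu et al., 2026; Gu, 2026). Our version combines online one-step estimation (van der Laan and Lendle, 2014), defensive forecasting (Vovk, Takemura and Shafer, 2005), product updates (Cesa-Bianchi, Mansour and Stoltz, 2007) and resolvability (Barron and Cover, 1991). We discretize mixtures as in Ghosal and van der Vaart (2001). Polynomial approximation and moment-matched priors follow Jiao et al. (2015) and Wu and Yang (2016).

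The closest minimax result is that of Zeng et al. (2024), for treatment effects with a covariate having $J$ unordered levels. Apart from $K^{-1/2}$, their upper and lower bounds are $J/K$ and $J/(K\log K)$. Treating the total of $n$ binary mediators as such a covariate gives error $n/K$. We show that the mixture structure reduces this to $\sqrt n/(K\log K)$.

## 2. Preliminaries

### 2.1 Notations and data structure

A cluster contributes $O=(W,A,M,Y)$. The baseline information $W$ contains all covariates and the cluster size $N\le n$. The treatment is $A\in\{0,1\}$, and $M$ and $Y$ are vectors of length $N$. Let $\kappa_a(m\mid W)$ be the mediator density in arm $a$ with respect to a product measure, and let
$$\eta_j(m,W)=\mathbb E(Y_j\mid A=1,M=m,W).$$
Both $n$ and the law of $O$ may change with $K$.

Set $\omega=1$ for cluster-average estimands and $\omega=N/n$ for individual-average estimands. For arrays $f=(f_j)_{j\le N}$, write
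$$\operatorname{av}(f)=\frac\omega N\sum_jf_j,\qquad \langle f,f'\rangle=\mathbb E\{\operatorname{av}(ff')\mid A=1\},$$
with $\|f\|^2=\langle f,f\rangle$ and $\|f\|_1=\langle|f|,1\rangle$. Constants in $\lesssim$ never depend on $K$ or $n$.

### 2.2 A motivating example: exchangeable binary mediators

Suppose $N=n\ge2$, $M\in\{0,1\}^n$, and
$$\kappa_a(m\mid W)=\int_0^1\vartheta^{\sum_jm_j}(1-\vartheta)^{n-\sum_jm_j}\,G_a(d\vartheta),\tag{1}$$
where $G_0$ and $G_1$ are unknown. By de Finetti's theorem, (1) describes every law that extends to an infinite exchangeable sequence. It includes beta-binomial models and exchangeable Gaussian copulas with nonnegative correlation and common margins. Each outcome may depend in any way on all mediators and covariates.

## 3. Estimands, assumptions, and influence functions

We treat the functional $\theta=\theta(1,0)$ and the spillover functional $\tau$ together. Put $S=\varnothing$ for $\theta$ and $S=\{j\}$ for $\tau$, and write $m=(s,m_{-S})$. Let $p_j(s\mid W)$ be the density of $M_S$ under treatment, so that $p_j=1$ for $\theta$. Let $\kappa_{0,-S}$ be the density of $M_{-S}$ under control.

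**Assumption 1.** (*Sampling and randomization*) Clusters are independent and identically distributed, and $Y_j\in[0,1]$. Treatment is independent of $W$, with known $\pi=\mathbb P(A=1)\in(0,1)$.

**Assumption 2.** (*Positivity*) The density ratio $w_j=p_j\kappa_{0,-S}/\kappa_1$ exists.

Our target is
$$\zeta=\langle\eta,w\rangle .$$
Under the causal assumptions of Cheng and Li (2024, Theorem 1), $\zeta/\mathbb E\omega$ is their $\theta_V(1,0)$ or $\tau_V$, for $V\in\{C,I\}$. Taking the mediator to be constant gives $\theta_V(1,1)$, and exchanging the arms gives the remaining functionals. The natural indirect, natural direct and spillover effects are $\theta(1,1)-\theta$, $\theta-\theta(0,0)$ and $\theta(1,1)-\tau$.

Write $A_1=A/\pi$, $A_0=(1-A)/(1-\pi)$ and $\pi_*=\pi\wedge(1-\pi)$. For a candidate $q$ for $p$, define
$$Qf=\int fq\,ds,\qquad f^0=\int f\kappa_{0,-S}\,dm_{-S},\qquad I(\phi)=\mathbb E\operatorname{av}\int\phi\,ds,$$
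and
$$\psi(O;g,v,q,u)=A_1\operatorname{av}\{v(Y-g)+u-Qu\}+A_0\operatorname{av}(Qg-Qu)+\operatorname{av}(Qu).\tag{2}$$
Here $g$ and $v$ are functions of $(m,W)$, and $u$ is a function of $(s,W)$. Let $\psi^\star=\psi(O;\eta,w,p,\eta^0)$. By Theorem 2 of Cheng and Li, the EIF of $\zeta/\mathbb E\omega$ is $(\psi^\star-\omega\zeta/\mathbb E\omega)/\mathbb E\omega$. Throughout, efficiency refers to this nonparametric bound.

## 4. Semiparametric and minimax estimation

### 4.1 Specification of working models

Let $k_\vartheta(m\mid W)$, $\vartheta\in\Theta=[0,1]^d$, be a working family of joint mediator densities.

**Assumption 3.** (*Smooth working family*) The family is infinitely differentiable in $\vartheta$. For some $\Gamma\ge1$, all $\vartheta$ and $W$, and all multi-indices $\alpha$,
$$\int|\partial^\alpha k_\vartheta|\,dm\le\Gamma\,\alpha!\,(\Gamma\sqrt n)^{|\alpha|}.$$

By Cauchy's formula, it suffices that $k_\vartheta$ extend holomorphically to distance $cn^{-1/2}$ from $\Theta$ with $\int|k_\vartheta|$ bounded. Two examples follow.

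- Independent mediators may follow a canonical generalized linear model with bounded regressors and natural parameters in a compact interior set. Each factor then has absolute integral at most $\exp(C|\operatorname{Im}\vartheta|^2)$.
- Model (1) is covered by writing the success probability as $\sin^2z$, because $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)$. Stick-breaking extends this to categorical mediators.

We allow every coefficient of the working family to vary between clusters:
$$\kappa_a=\int k_\vartheta\,G_a(d\vartheta),\qquad a=0,1.\tag{3}$$
The laws $G_a$ are arbitrary, so both the margins and the copula of $k_\vartheta$ may be wrong.

For nonempty $\mathcal U\subset\Theta$, let $\mathcal P(\mathcal U,n,B)$ contain all laws that satisfy Assumptions 1–2 and (3), with $G_a$ supported in $\mathcal U$ and $w\le B$. For $\theta$, the overlap condition holds at every cluster size if $G_0\le BG_1$. Let $\mathcal N$ be the number of lattice cubes of side $n^{-1/2}$ that meet $\mathcal U$. Thus $\mathcal N\asymp n^{d/2}$ for $\mathcal U=\Theta$, and $\mathcal N\asymp\sqrt n$ when only one coefficient varies over an interval.

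### 4.2 A sequential doubly robust estimator

Choose four countable lists of candidates: $[0,1]$-valued $a$ for $\eta$, nonnegative $b$ for $w$, $[0,1]$-valued $c$ for $\eta^0$, and conditional densities $e$ for $p$. Give each list positive prior probabilities $\gamma$, and put $L=1+\log(1/\gamma)$. Fix $B\ge1$, replace each $b$ by $b\wedge B$, and write $w^B=w\wedge B$.

The clusters are processed in order, with three groups of bettors. A bettor with payoff $x$ multiplies its capital by $1+\lambda x$ after each cluster. Let $\rho$ denote its share of the group's capital before that cluster. The current functions $g,v,q,u$ are computed from these shares. Define
$$\begin{aligned}
\mathcal Y(f)&=A_1\operatorname{av}\{f(Y-g)\},\\
\mathcal M(f)&=A_0\operatorname{av}(Qf)-A_1\operatorname{av}(vf),\\
\mathcal V(\phi)&=A_0\operatorname{av}\int\phi(s)\{g(s,M_{-S})-u(s)\}\,ds.
\end{aligned}$$

*Group 1* uses $\lambda=\pi_*/8$ and initial capitals $\gamma(e)$. Set $q=\sum_e\rho_ee$. The payoffs are $x_e=A_1\operatorname{av}\{(e-q)/(e+q)\}$, with $0/0=0$.

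*Group 2* uses $\lambda=\pi_*/(128B^2)$, initial capitals $\gamma/4$, and payoffs
$$\begin{aligned}
x_{a\pm}&=\mathcal Y(a-g)\pm\mathcal M(a-g)-A_1\operatorname{av}\{(a-g)^2\}/8,\\
x_{b\pm}&=\mathcal M(b-v)\pm\mathcal Y(b-v)-A_1\operatorname{av}\{(b-v)^2\}/8.
\end{aligned}$$
Put
$$\begin{aligned}
F&=\textstyle\sum_a(\rho_{a+}+\rho_{a-})(a-g)+\sum_b(\rho_{b+}-\rho_{b-})(b-v),\\
H&=\textstyle\sum_b(\rho_{b+}+\rho_{b-})(b-v)+\sum_a(\rho_{a+}-\rho_{a-})(a-g).
\end{aligned}$$
Let $\alpha$ and $\beta$ be the total shares of the $a$-bettors and the $b$-bettors. At each $(j,m,W)$, solve
$$g=\operatorname{clip}_{[0,1]}(g+F/\alpha),\qquad v=\operatorname{clip}_{[0,B]}(v+H/\beta).\tag{4}$$
The first right side depends only on $v$, and the second only on $g$. Their composition has Lipschitz constant at most
$$\textstyle|\sum_a(\rho_{a+}-\rho_{a-})|\,|\sum_b(\rho_{b+}-\rho_{b-})|/(\alpha\beta)<1.$$
Hence (4) has a unique solution, which is measurable.

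*Group 3* uses $\lambda=\pi_*/8$ and payoffs $x_c=\mathcal V\{(c-u)q\}$ and $x_{e\pm}=\pm\mathcal V(e-q)$. The initial capitals are $\gamma(c)/2$ and $\gamma(e)/4$. Let $u$ be the pointwise root of
$$\phi=\textstyle\sum_c\rho_c(c-u)q+\sum_e(\rho_{e+}-\rho_{e-})(e-q),$$
clipped to $[0,1]$. Where $q=0$, we have $\phi=0$ and set $u=0$.

Let $\psi_i$ be (2) evaluated at cluster $i$ with the current functions, and put $\widehat\zeta=K^{-1}\sum_i\psi_i$. Its error is governed by $t_B=\|w-w^B\|_1$ and
$$\begin{gathered}
r_\eta=\inf_a\Big\{\|a-\eta\|_1+\frac{L(a)}K\Big\},\qquad r_w=\inf_b\Big\{\|b-w^B\|_1+\frac{L(b)}K\Big\},\\
r_p=\inf_e\Big\{I(|e-p|)+\frac{L(e)}K\Big\},\\
\epsilon_K=\inf_{a,b,c}\Big\{\|a-\eta\|^2+\|b-w^B\|^2+I\{(c-\eta^0)^2p\}+B^2\,\frac{L(a)+L(b)+L(c)}K\Big\}.
\end{gathered}$$

**Proposition 1.** *Under Assumptions 1–2, $\widehat\zeta-\zeta=K^{-1}\sum_i\xi_i+R$, where the $\xi_i$ are martingale differences, $|\xi_i|\lesssim B$, and*
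$$\mathbb E|R|\lesssim B^2\{r_p+\min(r_\eta,r_w)\}+Bt_B.\tag{5}$$
*The constants depend only on $\pi$. If the right side is $o(K^{-1/2})$, $\epsilon_K\to0$ and $\|w^2\|=O(1)$, then*
$$\widehat\zeta=K^{-1}\sum_i\psi^\star_i+o_P(K^{-1/2}),\qquad K^{-1}\sum_i(\psi_i-\psi_i^\star)^2=o_P(1).\tag{6}$$

Suppose (6) holds and $\mathbb E\omega$ stays away from zero. Then $\sum_i\psi_i/\sum_i\omega_i$ is asymptotically linear with the EIF, and the empirical variance of its estimated influence values is consistent. Wald intervals are therefore valid whenever the efficiency bound stays away from zero.

### 4.3 Efficient estimation under arbitrary mixing

We build the lists from three sources, each receiving a fixed positive share of the prior where it is used.

- We include the $w$ and $p$ of every pair of $J$-atom mixtures with atoms and weights on the grid of mesh $2^{-l}$. Give $(J,l)$ mass $2^{-J-l}$, spread uniformly, so that $L\lesssim Jl$.
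- We include dyadic grids of finitely many parametric models for $\eta$, $w$ and $p$. On bounded parameter sets, points of mesh $2^{-l}$ receive $L\lesssim l$.
- For $a$, $b$ and $c$, we include all rational simple functions with the required range on a countable generating algebra. These are dense in $L_2$ under every law.

We call a parametric model *correct* if it contains the truth at an interior parameter value and is $L_1$-Lipschitz there.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) Fix a law with $\langle w^r,1\rangle<\infty$ for some $r>4$, and take $B=1\vee(K^{1/4}/\log^{d+1}K)$. Then (6) holds under any one of the following conditions:*

- *(a) the mixture model (3) holds, with $\eta$ arbitrary;*
- *(b) the parametric models for $w$ and $p$ are correct;*
- *(c) the parametric models for $\eta$ and $p$ are correct.*

*For $\theta$, the condition on $p$ is void.*

*(ii) For fixed $B$ and all $\mathcal U$, $n$ and $K\ge2$,*
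$$\sup_{\mathcal P(\mathcal U,n,B)}\mathbb E|\widehat\zeta-\zeta|\lesssim\frac1{\sqrt K}+\frac{\mathcal N\log^{d+1}(Kn)}K.$$
*The estimator does not use $\mathcal U$. Moreover, (6) holds along every sequence of laws in these classes for which the second term is $o(K^{-1/2})$ and $\epsilon_K\to0$.*

Every scenario in Theorem 3 of Cheng and Li specifies either $(w,p)$ or $(\eta,p)$ parametrically. Under our boundedness and moment conditions, part (i) thus gives efficiency in each scenario separately. It also adds scenario (a), in which all of their working models may be wrong. Part (ii) removes the bound on cluster size.

### 4.4 Minimax rates and the cluster-size threshold

We now take $N=n$, so the cluster-average and individual-average estimands coincide.

**Assumption 4.** (*Distinguishable cluster types*) There are $\Gamma\ge1$ and a law of $W$ with $N=n$ such that, for all $\vartheta,\vartheta'\in\mathcal U$ and all $j$,
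$$\mathbb E\int(k_\vartheta k_{\vartheta'})^{1/2}dm\le\Gamma e^{-n|\vartheta-\vartheta'|^2/\Gamma},\qquad k_{\vartheta',S}\,k_{\vartheta,-S}\le\Gamma k_\vartheta .$$

The second inequality is automatic for $\theta$. Independent Bernoulli mediators with success probability $\vartheta\in[1/4,3/4]$ satisfy both inequalities with $\Gamma=3$.

**Theorem 2.** *Under Assumption 4, for $B\ge2\Gamma$, $K\ge2$ and $\zeta\in\{\theta,\tau\}$,*
$$\inf_{\widetilde\zeta}\sup_{\mathcal P(\mathcal U,n,B)}\mathbb E|\widetilde\zeta-\zeta|\gtrsim\frac1{\sqrt K}+\min\Big\{1,\frac{\mathcal N}{K\log K}\Big\}.$$

Theorems 1 and 2 determine the minimax risk up to powers of $\log(Kn)$ for every support set $\mathcal U$. In the motivating example we can close the remaining gap.

**Theorem 3.** *Fix $B\ge6$ and $\zeta\in\{\theta,\tau\}$. Let $\mathcal B(n,B)$ contain all laws satisfying Assumptions 1–2, model (1), and $w\le B$. Uniformly over $n,K\ge2$,*
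$$\inf_{\widetilde\zeta}\sup_{\mathcal B(n,B)}\mathbb E|\widetilde\zeta-\zeta|\asymp\frac1{\sqrt K}+\min\Big\{1,\frac{\sqrt n}{K\log K}\Big\}.$$

Uniform root-$K$ estimation is therefore possible exactly when $n=O(K\log^2K)$. Uniform consistency is possible exactly when $n=o(K^2\log^2K)$. Since $\theta(1,1)$ and $\theta(0,0)$ are always root-$K$ estimable, both thresholds apply to the natural indirect, natural direct and spillover effects. The EIF is bounded uniformly in $n$ throughout this model, so the efficiency bound does not reveal either threshold.

## 5. Discussion

When the dependence among mediators is unknown, larger clusters reveal more distinct cluster types, and an unrestricted outcome regression can respond differently to each. The number of types then determines the cost of mediation analysis.

Our results have limits. Outcomes are bounded, and covariates affect the mediators only through the working family. Overlap in large clusters is a substantive condition. For example, it fails when treatment shifts the mean of independent mediators by a fixed amount. Outside model (1), a logarithmic gap remains. The estimator for Theorem 3 is shown to be rate optimal, but not efficient. Both estimators are theoretical constructions, and we have not studied their numerical performance.

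## Supplementary Materials

### Web Appendix A. Proof of Proposition 1

Let $\mathbb E_i$ condition on the first $i-1$ clusters. An overline denotes an average over $i\le K$. Norms and integrals of the current functions treat those functions as fixed.

**Lemma 1.** *Suppose a group starts with total capital at most one and $|\lambda x_i|\le1/2$. Suppose also that $\sum_x\rho_{x,i}\mathbb E_ix_i\le z_i$, with $z_i\ge0$ predictable. Then a bettor with initial capital $\gamma_x$ satisfies*
$$\mathbb E\Big[\sum_i\{\mathbb E_ix_i-2\lambda\mathbb E_ix_i^2-z_i\}\Big]_+\le\{2+\log(1/\gamma_x)\}/\lambda .$$

*Proof.* Let $U$ be the final total capital multiplied by $\exp(-\lambda\sum_i z_i)$, and let
$$V=\prod_i(1+\lambda x_i)^{-1}\exp(\lambda\mathbb E_ix_i-2\lambda^2\mathbb E_ix_i^2).$$
Both are terminal values of nonnegative supermartingales and have mean at most one. For $V$, this uses $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$. The sum in the lemma is at most $\lambda^{-1}\log(UV/\gamma_x)$. Now use $\log_+y\le y$. ∎

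All three groups satisfy $|\lambda x|\le1/2$.

*Step 1: the marginal density.* Let $\Delta(e,q)=I\{(e-q)^2/(e+q)\}$. The map $e\mapsto(e-q)/(e+q)$ is concave, so $\sum_e\rho_ex_e\le0$. Replacing $p$ by $e$ in the expectations gives
$$\mathbb E_ix_e\ge\tfrac12\Delta(e,q)-I(|e-p|),\qquad \mathbb E_ix_e^2\le\pi_*^{-1}\{\Delta(e,q)+I(|e-p|)\}.$$
The function $y\mapsto(y-q)^2/(y+q)$ is 3-Lipschitz on $[0,\infty)$. Lemma 1 therefore gives
$$\mathbb E\,\overline{\Delta(e,q)}\lesssim I(|e-p|)+L(e)/K,\qquad \mathbb E\,\overline{\Delta(p,q)}\lesssim r_p.\tag{A.1}$$

*Step 2: the regression and the weight.* Put $\delta=(q-p)^2/(q+p)$ and $z=2Bt_B+5B\Delta(p,q)$. From $|q-p|^2\le\delta(2p+|q-p|)$ we obtain $|q-p|\le\sqrt{2\delta p}+\delta$. Thus, for $|f|\le B$,
$$|f||q-p|\le\frac{f^2p}{8B}+5B\delta,\qquad q\le2p+\tfrac32\delta,\qquad\langle f^2,w\rangle\le B\|f\|^2+B^2t_B.$$
It follows that
$$\mathbb E_i\mathcal Y(f)=\langle f,\eta-g\rangle,\qquad|\mathbb E_i\mathcal M(f)-\langle f,w^B-v\rangle|\le\|f\|^2/8+z,$$
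$$\mathbb E_i\mathcal Y(f)^2\le\|f\|^2/\pi_*,\qquad\mathbb E_i\mathcal M(f)^2\le(3B^2\|f\|^2+Bz)/\pi_*.$$

By (4), $F(\eta-g)\le0$ and $H(w^B-v)\le0$ pointwise. The share-weighted mean payoff of Group 2 is therefore at most $z$. For $f=a-g$ or $f=b-v$, the corresponding payoff satisfies $\mathbb E_ix^2\le(13B^2\|f\|^2+3Bz)/\pi_*$. Hence $2\lambda\mathbb E_ix^2\le\|f\|^2/4+z$, and
$$\mathbb E_ix_{a\pm}-2\lambda\mathbb E_ix_{a\pm}^2-z\ge\tfrac12\|\eta-g\|^2-\tfrac12\|a-\eta\|^2\pm\langle a-g,w^B-v\rangle-3z.$$
The same calculation applies to $b$. Lemma 1, used with both signs, gives
$$\mathbb E\,\overline{\|\eta-g\|^2}+\mathbb E\big|\overline{\langle a-g,w^B-v\rangle}\big|\lesssim\|a-\eta\|^2+B^2L(a)/K+\mathbb E\bar z,\tag{A.2}$$
$$\mathbb E\,\overline{\|w^B-v\|^2}+\mathbb E\big|\overline{\langle b-v,\eta-g\rangle}\big|\lesssim\|b-w^B\|^2+B^2L(b)/K+\mathbb E\bar z.\tag{A.3}$$
Replacing $a$ by $\eta$ in the first inner product costs at most $B\|a-\eta\|_1$. Replacing $b$ by $w^B$ in the second costs at most $\|b-w^B\|_1$. Replacing $w^B$ by $w$ then costs at most $t_B$. So $\mathbb E|\overline{\langle w-v,\eta-g\rangle}|$ obeys the bound in (5).

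*Step 3: the integrated regression.* By construction, $\phi(g^0-u)\le0$. Lemma 1 thus applies to Group 3 with $z=0$. We have
$$\mathbb E_ix_{e\pm}=\pm I\{(e-q)(g^0-u)\},\qquad\mathbb E_ix_{e\pm}^2\le2\Delta(e,q)/\pi_*.$$
Together with (A.1), this gives
$$\mathbb E\big|\overline{I\{(p-q)(g^0-u)\}}\big|\lesssim r_p.\tag{A.4}$$
Also, $\mathbb E_ix_c=I\{(c-u)(g^0-u)q\}$ and $\mathbb E_ix_c^2\le I\{(c-u)^2q\}/\pi_*$. Completing the square gives
$$\mathbb E\,\overline{I\{(g^0-u)^2q\}}\lesssim\mathbb E\,\overline{I\{(c-g^0)^2q\}}+L(c)/K.\tag{A.5}$$

*Step 4: the expansion.* Integrating (2) yields
$$\mathbb E_i\psi_i-\zeta=\langle v-w,\eta-g\rangle+I\{(u-g^0)(p-q)\}.$$
Taking $\xi_i=\psi_i-\mathbb E_i\psi_i$ proves (5).

Under the additional conditions, (A.1)–(A.3) show that $I(|q-p|)$, $\|g-\eta\|^2$ and $\|v-w^B\|^2$ tend to zero in averaged expectation. Hölder's and Jensen's inequalities give
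$$\|w-w^B\|^2\le(t_B\|w^2\|)^{2/3},\qquad\|w(g-\eta)\|^2\le\|w^2\|\,\|g-\eta\|,$$
$$I\{(g^0-\eta^0)^2p\}\le\langle(g-\eta)^2,w\rangle\le\|w\|\,\|g-\eta\|.$$
By (A.5), $I\{(u-\eta^0)^2p\}$ also tends to zero in that sense. Finally,
$$\mathbb E_i(\psi_i-\psi_i^\star)^2\lesssim\|v-w\|^2+\langle(g-\eta)^2,w+w^2\rangle+I\{(u-\eta^0)^2p\}+I(|q-p|).$$
This proves the second assertion of (6). The first follows from (5) and orthogonality of the martingale differences $\xi_i-(\psi_i^\star-\zeta)$. ∎

### Web Appendix B. Proof of Theorem 1

Suppose (3) holds. Cover $\mathcal U$ by $O(\mathcal N)$ cubes in $\Theta$ with sup-norm radius at most $(2d\Gamma\sqrt n)^{-1}$, and divide each $G_a$ among them. On each cube, Assumption 3 shows that the Taylor polynomial of $k_\vartheta$ of degree less than $D$ has $L_1$ error at most $\Gamma2^{-D}$.

By Carathéodory's theorem, each piece of $G_a$ can be replaced by at most $D^d+1$ atoms in its cube without changing its moments of degree less than $D$. Take $D\asymp\log K$, which gives $J\lesssim\mathcal N\log^dK$ atoms in all. Round the atoms and weights to mesh $2^{-l}$, with $l\asymp\log(Kn)$. The resulting listed mixtures satisfy
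$$\sup_W\int|\kappa_a'-\kappa_a|\,dm\le K^{-2}.$$

Marginalization does not increase this error. With $b=(p'\kappa'_{0,-S}/\kappa_1')\wedge B$, set to zero where $\kappa_1'=0$, we have
$$|b-w^B|\kappa_1\le|p'\kappa'_{0,-S}-p\kappa_{0,-S}|+2B|\kappa_1'-\kappa_1|.$$
Hence, for $B\lesssim K$,
$$r_p+r_w\lesssim\mathcal N\log^{d+1}(Kn)/K.$$
Proposition 1 now gives (ii).

In (i), $n$ is fixed. A correct parametric model has $r_\eta$, $r_w$ or $r_p$ of order $\log K/K$. Each of (a)–(c) therefore gives $B^2\{r_p+\min(r_\eta,r_w)\}=o(K^{-1/2})$. Since $r>4$, we also have $Bt_B\lesssim B^{2-r}=o(K^{-1/2})$. Density of the lists and $B^2=o(K)$ give $\epsilon_K\to0$. Proposition 1 applies. ∎

### Web Appendix C. Proof of Theorem 2

Take $G_0=G_1$ to be a point mass. Let all outcomes in a cluster equal one Bernoulli variable, independent of $(W,A,M)$, with mean $1/2\pm cK^{-1/2}$. The two-point bound gives the term $K^{-1/2}$. We may therefore assume that $K$ is large and $\mathcal N\ge\sqrt K\log K$.

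*Step 1: two priors.* Put
$$D=\lceil3\log K\rceil,\qquad\delta=\frac1{40D^2},\qquad\alpha=\frac D{2e^2K},\qquad f(t)=\frac\delta{\delta+t}.$$
No polynomial of degree at most $D$ is within $1/16$ of $f$ on $[\delta,1]$. By Markov's polynomial inequality, its derivative would be at most $2D^2$ in absolute value. It would also have to change by at least $1/8$ between $\delta$ and $3\delta$, whereas $4\delta D^2=1/10$.

Hahn–Banach duality now gives two probability measures on $[\delta,1]$ with equal moments through degree $D$, whose means of $f$ differ by at least $1/8$. Multiply each by $\delta/t$ and place the missing mass at zero. The resulting priors $\Pi_\pm$ have mean $\delta$ and equal moments through degree $D$. Their means of $f$ still differ by at least $1/8$, because $(\delta/t)\{1-f(t)\}=f(t)$.

*Step 2: the laws.* Fix a small $\varepsilon>0$. Choose $\gtrsim\mathcal N$ points of $\mathcal U$ separated by a large constant times $n^{-1/2}$, and call one of them $\vartheta_0$. Discard the $O(\log^{d/2}K)$ others within $C\sqrt{\log K/n}$ of $\vartheta_0$. Retain $\vartheta_1,\dots,\vartheta_J$, where
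$$J\asymp\min(\mathcal N,K\log K),\qquad J\alpha\delta\le1/100.$$
Write $k_l=k_{\vartheta_l}$ and $\varrho_{ll'}=\mathbb E\int\sqrt{k_lk_{l'}}$. Assumption 4 and a packing bound allow us to choose the constants so that $\sum_{l'\ne l}\varrho_{ll'}\le\varepsilon$ and $\varrho_{0l}\le K^{-5}$ for $l\ge1$.

Draw $t_1,\dots,t_J$ independently from one of the priors. Put $m_0=1$ and $f_0=0$. For $l\ge1$, put $m_l=\alpha(\delta+t_l)$ and $f_l=f(t_l)$. Let $G_1$ have masses proportional to $(m_l)$, and let $G_0$ have masses proportional to $(1,\alpha\delta,\dots,\alpha\delta)$.

All outcomes in a treated cluster of type $l$ equal one Bernoulli$(f_l)$ variable, independent of $(W,M)$ given the type. Control outcomes are zero. Then
$$\eta=\sum_lm_lf_lk_l\Big/\sum_lm_lk_l.$$
Drawing the outcome directly from Bernoulli$(\eta)$ gives the same observed law, so the construction is compatible with sequential ignorability.

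We have $G_0\le(\sum_lm_l)G_1$. By Markov's inequality, $\sum_lm_l\le2$ with prior probability at least $0.98$. On that event $w\le2\Gamma$, so the law belongs to the model.

*Step 3: separation.* Let $\zeta^\circ=\sum_lG_0\{\vartheta_l\}f_l$. Since $G_0\{\vartheta_l\}\le m_l$ and $p\,k_{l,-S}\le\Gamma k_l$,
$$|\zeta-\zeta^\circ|\le\Gamma\sum_lm_l\,\mathbb E\!\int|\eta-f_l|k_l\le\Gamma\sum_{l\ne l'}\sqrt{m_lm_{l'}}\,\varrho_{ll'}\le\Gamma\Big(\varepsilon\sum_{l\ge1}m_l+K^{-2}\Big).$$
The prior mean of this bound is $\Gamma(2\varepsilon J\alpha\delta+K^{-2})$. The two prior means of $\zeta^\circ$ differ by at least $\Delta=J\alpha\delta/9$, and its standard deviation is at most $\alpha\delta\sqrt J=o(\Delta)$. Take $\varepsilon$ small. Under each prior, with probability at least $0.9$, the law is in the model and $\zeta$ is within $\Delta/4$ of the corresponding mean.

*Step 4: indistinguishability.* Give the statistician a Poisson sample of treated clusters with type intensities $2Km_l$, and reveal the types. It contains at least $K$ clusters with probability $1-o(1)$, so it can simulate the trial.

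Only the counts of type $l\ge1$ with outcome zero carry information about $t$. They are independent Poisson$(2K\alpha t_l)$ variables. Each is a $t_l$-thinning of a Poisson$(2K\alpha)$ variable. When that parent count is at most $D$, moment matching makes the two mixed laws equal. The total variation distance between the two mixtures is thus at most
$$J(2eK\alpha/D)^D=Je^{-D}=o(1).$$
Every estimator therefore errs by at least $\Delta/4$, with probability bounded away from zero, at some law in the model. Finally, $\Delta\asymp\min\{1,\mathcal N/(K\log K)\}$. ∎

### Web Appendix D. Proof of Theorem 3

The lower bound is Theorem 2 with $\mathcal U=[1/4,3/4]$. For the upper bound we may assume that $K$ is large and $n\le K^3$. Estimates are clipped to $[0,1]$, so exceptional events cost only their probability.

*Step 1: reduction.* Let $T=\sum_jM_j$, and let $J$ be a uniformly chosen member. For $\theta$, the weight depends only on $T$, so
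$$\theta=\sum_t\mathbb P(T=t\mid A=0)\,\bar\eta(t),\qquad\bar\eta(t)=\mathbb E(Y_J\mid T=t,A=1).$$
For $\tau$, the weight $w_J$ depends only on $(M_J,T-M_J)$. Thus $\tau$ is a sum of two such expressions, one for each value $x$ of $M_J$, with $T-M_J$ in place of $T$ and $n-1$ in place of $n$. For the term $x$, retain treated clusters with $M_J=x$. Retain a control cluster if an independent treated cluster paired with it has $M_J=x$.

Use disjoint subsamples whose sizes are Poisson with mean $K'=\pi_*K/20$. Enough clusters are available except with exponentially small probability. We obtain intensities $\mu$ (treated) and $\nu$ (control) on $\{0,\dots,n\}$. Both are binomial mixtures of total mass at most $K$, and $\nu\le B\mu$.

There are four independent Poisson samples: a pilot from $\mu$, training samples from $\mu$ and $\nu$, and an outcome sample from $\mu$. Let $Y(t)$ be the sum of the values $Y_J$ at $t$ in the last sample. These sums are independent, with means $\mu(t)\bar\eta(t)$ and variances at most $\mu(t)$.

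We construct $\widehat w(t)$ from the first three samples and use $\Xi=\sum_tY(t)\widehat w(t)$ to estimate $\sum_t\nu(t)\bar\eta(t)$. Conditionally on the pilot,
$$\begin{aligned}
|\operatorname{bias}(\Xi)|&\le\sum_t|\mu(t)\mathbb E\widehat w(t)-\nu(t)|,\\
\operatorname{var}(\Xi)&\le\sum_t\mu(t)\mathbb E\widehat w(t)^2+\sum_{t,t'}\mu(t)\mu(t')|\operatorname{cov}\{\widehat w(t),\widehat w(t')\}|.
\end{aligned}\tag{D.1}$$
It suffices to bound the root mean squared error by $C(\sqrt K+\sqrt n/\log K)$ and divide by $K'$.

*Step 2: local structure.* Let $\sigma=\sigma(t)$ be the largest power of two not exceeding $1\vee\{\sqrt{t\wedge(n-t)}/4\}$. The points sharing a value of $\sigma$ lie in two intervals of length $64\sigma^2$. Hence
$$\sum_t1/\sigma(t)\lesssim\sqrt n.\tag{D.2}$$
If $\sigma\ge2$ and $|j|\le8\sigma^2$, define
$$\beta_t(j)=\frac{\binom nt}{\binom n{t+j}}\Big(\frac{n-t}t\Big)^j,\qquad\mu_t(j)=\beta_t(j)\,\mu(t+j).$$
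Multiplying successive binomial ratios gives $1\le\beta_t(j)\le e^{j^2/\sigma^2}$. The mixture representation gives
$$\mu_t(j)=\int e^{jy}\,\Omega_t(dy)\tag{D.3}$$
for a positive measure $\Omega_t$. Thus $\mu_t$ extends to a log-convex function on $[-8\sigma^2,8\sigma^2]$. It is analytic inside the corresponding strip, with $|\mu_t(z)|\le\mu_t(\operatorname{Re}z)$. The same statements hold for $\nu$.

*Step 3: windows.* Put $\ell=40\log K$, $I_1(t)=\{t\}$, and $I_h(t)=[t-3h,t+3h]$ for $h=2,4,\dots,\sigma$. Let $h=h(t)$ be the largest $h\in\{1,2,4,\dots,\sigma\}$ whose window has pilot count at most $\ell$. Set $h=0$ if there is none.

By Poisson tail bounds and a union bound, the following holds with probability at least $1-1/K$. Every window with count at most $\ell$ has $\mu$-mass at most $2\ell$, and every other window has $\mu$-mass at least $\ell/2$. Fix such a pilot.

A convex function is at most its average over a symmetric window. Hence, with $C_1=e^9$,
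$$\mu(t)\le C_1\ell/h\quad(h\ge1),\qquad\sup_{-h\le j\le2h}\mu_t(j)\le C_1\ell/h\quad(h\ge2).\tag{D.4}$$
The same bounds hold for $\nu$ with a factor $B$. Call $t$ *dense* if $h<\sigma/\log^4K$, and *sparse* otherwise. We apply (D.1) to the two sets separately.

*Step 4: dense points.* Let $I=\{t\}$ if $h=0$, and $I=I_{2h}(t)$ otherwise. Then $\mu(I)\ge\ell/2$. With $Z_\mu$ and $Z_\nu$ the training counts in $I$, set
$$\widehat w(t)=Z_\nu/(Z_\mu+1).$$
Poisson reciprocal moments give
$$\mathbb E\widehat w=\frac{\nu(I)}{\mu(I)}(1-e^{-\mu(I)}),\qquad\mathbb E\widehat w^2\lesssim1,\qquad\operatorname{var}\widehat w\lesssim1/\mu(I).$$
Points with $h=0$ contribute total bias at most $K^{-19}$.

Suppose $h\ge1$ and $|j|\le12h$, and put $\delta=(h\log K/\sigma)^2$. Because $\mu_t(\pm\sigma)\le eK$, the region $|y|>24\log K/\sigma$ contributes $O(K^{-11})$ to (D.3). On the remaining region, $e^{jy}=1+jy+O(\delta)$. Also $\beta_t(j)=1+O(\delta)$. The linear terms cancel over $I$, so
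$$\mu(I)/|I|=\mu(t)\{1+O(\delta)\}+O(K^{-11}),$$
and likewise for $\nu$. In particular, $\mu(t)\gtrsim K^{-3}$. By (D.4), the bias at $t$ is at most a constant times
$$\mu(t)\delta+K^{-11}\lesssim\frac{h\log^3K}{\sigma^2}+K^{-11}\lesssim\frac1{\sigma\log K}.$$
By (D.2), the total is $O(\sqrt n/\log K)$.

The same expansion shows that $\mu([t-12h,t+12h])\lesssim\ell$. Covariances vanish for disjoint windows. Assign each intersecting pair to the point $t$ with the larger window. If that window is not a single point, all its partners lie in $[t-12h,t+12h]$, and each covariance is $O(1/\ell)$. These pairs contribute $O\{\mu(t)\}$ to (D.1). A single-point window contributes $\mu(t)^2\operatorname{var}\widehat w\lesssim\mu(t)$. The dense points therefore have total variance $O(K)$.

*Step 5: sparse points.* Let $1\le D\le\ell$ be an integer, to be chosen below. No constant in this step depends on $D$. With $\mathsf T_D$ the Chebyshev polynomial, define $P(x)=\sum_{r\le2D}a_rx^r$ by
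$$1-xP(x)=(1-x)^D\,\frac{1-\mathsf T_D(1-2x)}{2D^2x}.$$
Then $\sum_r|a_r|\le e^{CD}$. Put $x=h\mu(t)/(C_1\ell)\in[0,1]$ and $y=h\nu(t)/(C_1\ell)$. We have
$$|\mu(t)\,yP(x)-\nu(t)|\le\frac{BC_1\ell}{hD^2}\,e^{-Dx}.\tag{D.5}$$

We estimate $yP(x)$ by extrapolating from neighboring totals. The total extrapolation order is truncated across all factors of the polynomial at once, which avoids a loss of logarithms. Set $\Lambda_0\mu=0$, set $\Lambda_k\mu=\mu(t)$ for $k\ge h$, and otherwise set
$$\Lambda_k\mu=\frac1{\lfloor h/k\rfloor}\sum_{j=1}^{\lfloor h/k\rfloor}\sum_{l=1}^k(-1)^{l+1}\binom kl\mu_t(lj).$$
Up to sign, the error $\Lambda_k\mu-\mu(t)$ is an average of $k$th differences with step at most $h/k$. Cauchy's estimate on discs of radius $h$, together with (D.4), gives
$$|\Lambda_k\mu-\mu(t)|\le\frac{k!}{k^k}\,\frac{C_1\ell}h\le2^{1-k}\,\frac{C_1\ell}h.$$

Define known kernels $H_k$ by
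$$\frac h{C_1\ell}(\Lambda_{k+1}-\Lambda_k)\mu=\sum_{t'}H_k(t')\mu(t')=:x_k,$$
and define $y_k$ from $\nu$ in the same way. The kernels are supported in $I_h(t)$, and
$$|H_k|\lesssim4^k/\ell,\qquad|x_k|+|y_k|\lesssim2^{-k},\qquad\sum_kx_k=x,\qquad\sum_ky_k=y.$$
Form the polynomials $H(z;\cdot)=\sum_kH_kz^k$, $x(z)=\sum_kx_kz^k$ and $y(z)=\sum_ky_kz^k$. With training points $T_i$ from $\mu$ and $T_i'$ from $\nu$, let
$$U(z)=\Big\{\sum_iH(z;T_i')\Big\}\sum_ra_r\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{l=1}^rH(z;T_{i_l}).$$
Poisson factorial moments give $\mathbb EU(z)=y(z)P\{x(z)\}$. This has modulus at most $e^{CD}$ on $|z|=3/2$.

Define $\widehat w(t)$ as the sum of the coefficients of $U$ through degree $C_2D$. For a sufficiently large integer constant $C_2$, Cauchy's estimate on that circle gives
$$|\mathbb E\widehat w(t)-yP(x)|\le e^{-D}.\tag{D.6}$$
On $|z|=1/8$, we have $|H|\lesssim1/\ell$. Let $Z_\mu$ and $Z_\nu$ now be the training counts in $I_h(t)$. Cauchy's estimate on this smaller circle gives
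$$|\widehat w(t)|\le e^{CD}\,(Z_\nu/\ell)\,(1+CZ_\mu/\ell)^{2D}.$$
The counts are independent, with means $O(\ell)$. Since $D\le\ell$, the Poisson moment generating function yields $\mathbb E\widehat w(t)^2\le e^{C_3D}$ for some $C_3\ge1$. Choose $D=\lfloor\log K/(10C_3)\rfloor$.

At sparse points, $\mu(t)\lesssim\log^5K/\sigma(t)$. Points with intersecting windows have comparable values of $\sigma$ and lie within $O(\sigma)$ of each other. By (D.1) and (D.2), the sparse points have total variance at most a constant times
$$K^{1/10}\log^{10}K\,\sqrt n\lesssim\sqrt K\,\frac{\sqrt n}{\log K}\le K+\frac n{\log^2K}.$$
The errors in (D.6) contribute bias $O(e^{-D}\log^5K\,\sqrt n)=o(\sqrt n/\log K)$.

*Step 6: summing the approximation error.* Since $\ell/D^2\asymp1/\log K$, (D.5) leaves us to prove
$$\sum_{t\text{ sparse}}e^{-Dx}/h\lesssim\sqrt n.\tag{D.7}$$
Put $c_0=1/(26eC_1)$. Points with $h=\sigma$ are covered by (D.2). So are points with $x\ge c_0$, because $e^{-c_0D}\log^4K\lesssim1$.

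At any remaining point, $h<\sigma$ and $\mu(t)<\ell/(26eh)$. The window $I_{2h}(t)$ has mass at least $\ell/2$ and at most $13h$ points. Hence $\mu(t+j_1)\ge\ell/(26h)$ for some $0<|j_1|\le6h$. By symmetry, consider only points with $j_1>0$.

We have $\mu_t(j_1)\ge e\,\mu_t(0)$. For $6h\le j\le\sigma^2/(12h)$, log-convexity therefore gives
$$\mu(t+j)\ge\frac\ell{26eh}\exp\Big(\frac j{6h}-\frac{j^2}{\sigma^2}\Big)\ge\frac\ell{26eh}\,e^{j/(12h)}.$$
For a large constant $C_4$ and $j\ge C_4h$ in this range, the right side exceeds $C_1\ell/h$. Then (D.4) implies $h(t+j)\ne h$.

Fix $\sigma$ and $h$. We have shown that an interval of length $\sigma^2/(12h)$ contains $O(h)$ of the remaining points with these values. All such points are covered by $O(h)$ of these intervals, so their contribution to (D.7) is $O(h)$. Summing over dyadic $h<\sigma$, and then over dyadic $\sigma\lesssim\sqrt n$, proves (D.7) and the theorem. ∎

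## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* **37**, 1034–1054.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* **66**, 321–352.

Cheng, C. and Li, F. (2024). Semiparametric causal mediation analysis of cluster-randomized trials for indirect and spillover effects. arXiv:2404.18256.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* **29**, 1233–1263.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

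Ham, D., Cheng, C., and Li, F. (2026). Semiparametric causal mediation analysis in cluster-randomized trials with post-treatment confounding. arXiv:2611.11903.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* **61**, 2835–2885.

Liu, L., Wang, X., and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness, and sensitivity analysis. *Annals of Statistics* **40**, 1816–1845.

van der Laan, M. J. and Lendle, S. D. (2014). Online targeted learning. U.C. Berkeley Division of Biostatistics working paper.

VanderWeele, T. J., Hong, G., Jones, S. M., and Brown, J. L. (2013). Mediation and spillover effects in group-randomized trials: a case study of the 4Rs educational intervention. *Journal of the American Statistical Association* **108**, 469–482.

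Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *Proceedings of AISTATS 2005*.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics* **52**.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* **62**, 3702–3720.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
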